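\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\best}{top}

\title{Thompson Sampling Is Constant-Competitive in\\ Contextual, Sleeping and Mortal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study Bayesian bandits whose best arm changes over time, and prove that the expected number of \emph{mistakes} of Thompson sampling is within a universal constant factor of the optimum.
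The result covers scores that depend on IID contexts, arms that sleep and wake according to independent bursty Markov chains, and arms that die and are replaced at arbitrary rates.
Priors and feedback are arbitrary, provided that the arms are independent and the context does not affect what a play reveals.
The bound holds at every horizon, has no additive term, and applies even against policies that know all future contexts, absences and deaths.
It extends the theorem of \cite{SV26} for a fixed best arm.
For deterministic context sequences, in contrast, the ratio can grow linearly with the horizon.
\end{abstract}

\section{Introduction}

Thompson sampling \cite{Tho33} plays each arm with the posterior probability that it is the best one.
Sellke and Valiant \cite{SV26} recently proved a conjecture of \cite{GM14} that helps to explain its success.
If the arms are independent under the prior, then at every horizon Thompson sampling plays a suboptimal arm at most twice as often, in expectation, as the Bayes-optimal policy.
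In their model one arm is best forever.
This fails in the best-known applications of the algorithm, such as advertising and news recommendation \cite{CL11}, where bids vary between auctions, campaigns pause and resume, and articles expire.

A changing best arm raises a new difficulty.
Whenever Thompson sampling errs, it forfeits an observation of the best arm that a competitor may obtain for free.
If that arm stays best, the observation can be recovered later without a further mistake.
Otherwise recovering it may cost another mistake, which forfeits another observation, and so on.
This cycle can continue forever: Proposition~\ref{prop:adversarial} gives a three-armed instance in which some policy makes two mistakes and Thompson sampling makes linearly many.

In this paper we show that the cycle costs only a constant factor in three standard stochastic models, namely contextual, sleeping and mortal bandits.
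The constant does not depend on the number of arms, the priors, the noise, the horizon, or how often the best arm changes.
The algorithm is unmodified, and it uses no knowledge of how the environment evolves.

The proof passes through a one-armed problem for each arm, in which all other arms are known.
An explicit optimistic rule for this problem gives a lower bound on the loss of every policy.
Thompson sampling can keep up with a version of the rule that receives its observations three times more slowly, because the slowdown turns the cycle above into a contraction.
These two steps hold in any environment.
The main step shows that the slowdown costs the rule only a constant factor whenever the environment regenerates at the rounds in which the arm is best.

\paragraph{Related work.}
Sleeping bandits were studied in \cite{KNS10,KMB09}, and mortal bandits were introduced in \cite{CKRU08}.
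Regret bounds for Thompson sampling are known in contextual \cite{AG13}, sleeping \cite{CGJ17} and nonstationary \cite{MR23} models.
These bounds measure the distance to an oracle that knows the arms, and do not compare the algorithm with the best policy for a given prior.
For a fixed set of arms and discounted reward, that policy is given by the Gittins index \cite{Git79}, but no index policy is optimal in general once arms can be unavailable \cite{DPY08}.
For restless arms with two states that are observed exactly, \cite{GMS10} approximates the optimal average reward within a factor $2+\varepsilon$.
Examples in \cite{LKV22} show that Thompson sampling can earn far less than the optimal reward when arms are replaced quickly, so it matters that we count mistakes.

The closest work is \cite{SV26}.
Our Lemma~\ref{lem:swap} is a one-coordinate form of its swapping argument, which is also related to the decision-tree inequality of \cite{OSSS05}.
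Our one-armed problem is a Bayesian version of apple tasting \cite{HLL00}.
Comparison with a slowed competitor is familiar from online scheduling \cite{KP00}; here the slowdown appears only inside the proof.

\section{Model and results}

The arms are those of \cite{SV26}.
We add an observed context, which determines which arms are available and how they are scored.

\subsection{Independent arms in a changing environment}

\paragraph{Arms and contexts.}
Let $\mathcal I$ be a finite or countable totally ordered set.
Arm $i\in\mathcal I$ carries hidden data
\[
        Z_i=(\theta_i,O_{i,1},O_{i,2},\ldots),
\]
where $\theta_i$ is a parameter and $O_{i,k}$ is the feedback from its $k$-th play.
The $Z_i$ are independent, and each has an arbitrary known law.
The contexts $x_1,x_2,\ldots$ form a random sequence independent of $Z=(Z_i)_{i\in\mathcal I}$.
All spaces are standard Borel and all maps are measurable.

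A context $x$ specifies a finite nonempty set of available arms, and gives each available arm $i$ a score $s_i(\theta_i,x)\in[-\infty,\infty)$.
We rank arm--score pairs by score, with ties resolved in favor of the earlier arm, and write $\succ$ for this order.
The best arm $I_t^\star$ is the available arm whose pair is highest in context $x_t$.

\paragraph{Policies and loss.}
In round $t$ the learner sees $x_t$, plays an available arm $A_t$, and reads that arm's next observation.
It is not told $I_t^\star$.
A policy may use the contexts seen so far, its own history and private randomness.
A \emph{clairvoyant} policy also sees the entire context sequence before the first round.
We set
\[
        L_T^\pi=\E^\pi\sum_{t=1}^T\1_{\{A_t\ne I_t^\star\}},
\]
and write $L_T^\star$ and $L_T^{\cl}$ for the infimum over ordinary and clairvoyant policies, respectively.
Thus $L_T^{\cl}\le L_T^\star$.

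\paragraph{Thompson sampling.}
Let $\mu_{i,n}$ be the conditional law of $Z_i$ given $O_{i,1},\ldots,O_{i,n}$, and let $N_i(t)$ count Thompson sampling's plays of $i$ through round $t$.
Given its history before round $t$ and all the contexts, $Z$ has law $\bigotimes_i\mu_{i,N_i(t-1)}$.
Thompson sampling draws a fresh sample $Y$ from this law and plays the arm that would be best in context $x_t$ if $Z$ were equal to $Y$.
We denote its loss by $L_T^{\TS}$.

\paragraph{Three environments.}
\begin{itemize}
\item In a \emph{contextual bandit}, the contexts are IID.
The score functions and the available sets are arbitrary.

\item In a \emph{sleeping bandit}, there are finitely many arms, the score of $i$ depends only on $\theta_i$, and the context is the set of awake (available) arms.
Each arm follows its own two-state Markov chain from a fixed state at time $0$, independently of the other arms.
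The chains are \emph{bursty}, meaning that
$\Pp(\text{awake}\to\text{awake})\ge\Pp(\text{asleep}\to\text{awake})$.
We assume that one arm never sleeps, which can be arranged by adding an arm of score $-\infty$.

\item In a \emph{mortal bandit}, there are finitely many slots, and slot $j$ has its own prior $\Pi_j$ and its own rate $\delta_j\in[0,1]$.
Every slot is filled at time $0$.
Before each round, independently, the occupant of slot $j$ is replaced with probability $\delta_j$.
The arm placed in slot $j$ at time $b$ is labeled $(j,b)$ and has data $Z_{(j,b)}\sim\Pi_j$; labels are ordered lexicographically.
Scores again depend only on the parameters, and the context is the set of current occupants.
\end{itemize}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that in every contextual, sleeping or mortal bandit, and for every horizon $T$,
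\[
        L_T^{\TS}\le C\,L_T^{\cl}\le C\,L_T^\star .
\]
\end{theorem}

The proof gives $C=2430$, which we have not optimized.
Each of the three models contains the classical stochastic bandit, so $C\ge2$ is necessary \cite{GM14}.
Against ordinary policies, the contextual case has a short proof with a smaller constant.
That proof also covers an arbitrary list of contexts presented in random order.

\begin{theorem}\label{thm:exchangeable}
If $(x_1,\ldots,x_T)$ is exchangeable, then $L_T^{\TS}\le20L_T^\star$.
\end{theorem}

Since Thompson sampling does not depend on $T$, averaging over the horizon as in \cite[Corollary~1]{SV26} extends both theorems to nonincreasing round weights, including geometric discounting.

\subsection{Examples}

\paragraph{Auctions with targeting.}
Ad $i$ has an unknown click rate $\theta_i$, and a display reveals whether it was clicked.
The context lists the eligible ads and their bids $x^{(i)}$, with any joint distribution, and $s_i(\theta_i,x)=x^{(i)}\theta_i$.

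\paragraph{Varying preferences.}
Treatment $i$ produces a vector of outcomes with unknown law $\theta_i$.
Each patient brings a utility function $x$, and $s_i(\theta_i,x)=\int x\,d\theta_i$.
Different patients may weigh benefits, side effects and risk in entirely different ways.

\paragraph{Outages.}
Servers or channels of unknown quality fail and recover independently, each on its own time scale.
A mistake is a failure to use the best working one.

\paragraph{Expiring content.}
A recommender's pool mixes items lasting minutes with items lasting months.
Feedback is noisy, and an item may expire long before its quality is known.

\subsection{Limits of the guarantee}

Some assumption on the context sequence is necessary.

\begin{proposition}\label{prop:adversarial}
There is an instance with three arms and deterministic contexts such that, for all $T\ge2$, we have $L_T^\star\le2$ and $L_T^{\TS}\ge\frac12\lfloor(T-2)/4\rfloor$.
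\end{proposition}

\begin{proof}
The observations of arms $1$ and $2$ are independent fair signs, and $\theta_i$ is the whole observation sequence.
In the first two rounds all arms are available and arm $0$ is surely best.
The later rounds form blocks $k=1,2,\ldots$ of length two, in which only arms $1$ and $2$ are available.
Let $i(k)\in\{1,2\}$ have the parity of $k$.
Arm $i(k)$ has score $O_{i(k),k}$ in the first round of block $k$ and $-O_{i(k),k}$ in the second.
The other arm has score $0$.

A policy can play arms $1$ and $2$ in the first two rounds and never err again, since it then enters block $k$ with $k$ observations of each.
Thompson sampling plays arm $0$ twice, so it enters block $k$ with only $2k-2$ observations of arms $1$ and $2$ together.
If it already knows $O_{i(k),k}$, it has at most $k-2$ observations of the other arm.
It then plays each arm once, and enters block $k+1$ without knowing $O_{i(k+1),k+1}$.
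So it lacks the relevant sign at the start of at least one of any two consecutive blocks, and each time it errs with probability $1/2$.
\end{proof}

Nor can the feedback depend arbitrarily on the context.
Take two equally likely IID contexts and one arm of known score $0$.
In the first context, a second arm has an unknown score $\pm1$ and gives no feedback.
In the other, it has score $-1$ and reveals the unknown sign.
The optimal loss is bounded, while Thompson sampling never learns the sign.

We do not know whether Theorem~\ref{thm:main} holds when the three environments are combined, or when replacements are hidden from the learner as in \cite{MS13}.

\section{Proof of Theorem~\ref{thm:main}}

We attach a fast rule and a slow rule to each arm.
The fast rules bound $L_T^{\cl}$ from below and the slow rules bound $L_T^{\TS}$ from above.
A renewal argument then compares the two.

\subsection{One-armed rules and three estimates}

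Fix an arm $i$, which we omit from the notation when possible.
Call round $t$ \emph{winning} if $I_t^\star=i$ and \emph{losing} otherwise.
Define
\[
        p_t(n)=\mu_{i,n}\{z:\ i\text{ is best in round }t\text{ when }Z_i\text{ is replaced by }z\},
        \qquad
        r_t(n)=\frac{3p_t(n)}{1+2p_t(n)}.
\]
Thus $p_t(n)$ is the probability of winning as assessed by someone who knows all the other arms and has $n$ observations of this one, and $r_t(n)$ triples the odds.
Let $U_1,U_2,\ldots$ be independent uniform variables on $(0,1)$, independent of everything else.
If $\mathcal F_n$ is generated by these variables, all the contexts, $(Z_j)_{j\ne i}$ and $O_{i,1},\ldots,O_{i,n}$, then
\begin{equation}
        p_t(n)=\Pp(I_t^\star=i\mid\mathcal F_n).
        \label{eq:calibration}
\end{equation}

The \emph{fast rule} and the \emph{slow rule} are the counters with $n_0=\tilde n_0=0$ and
\begin{equation}
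        n_t=n_{t-1}+\1_{\{U_t<r_t(n_{t-1})\}},
        \qquad
        \tilde n_t=\tilde n_{t-1}+\1_{\{U_t<r_t(\lfloor\tilde n_{t-1}/3\rfloor)\}}.
        \label{eq:rules}
\end{equation}
We say that a rule \emph{requests} when its counter increases.
The fast rule gains an observation with each request, and the slow rule with every third request.
A \emph{false request} is a request in a losing round, and a \emph{miss} is a winning round without a request.
Let $F_i$ and $M_i$ count the false requests and misses of the fast rule through round $T$, and define $\widetilde F_i,\widetilde M_i$ likewise for the slow rule.

The event that a rule holds exactly $n$ observations before round $t$ lies in $\mathcal F_n$ and does not involve $U_t$.
On this event, \eqref{eq:calibration} and integration over $U_t$ give probability $p(1-r)$ to a miss and $(1-p)r$ to a false request, where $p=p_t(n)$ and $r=r_t(n)$.
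Since $(1-p)r=3p(1-r)$,
\begin{equation}
        \E M_i=\tfrac13\E F_i,
        \qquad
        \E\widetilde M_i=\tfrac13\E\widetilde F_i .
        \label{eq:balance}
\end{equation}

\begin{proposition}\label{prop:lower}
For any law of the contexts, $\sum_i\E F_i\le6L_T^{\cl}$.
\end{proposition}

\begin{proposition}\label{prop:upper}
For any law of the contexts, $L_T^{\TS}\le10\sum_i\E\widetilde F_i$.
\end{proposition}

\begin{proposition}\label{prop:slowdown}
In a contextual, sleeping or mortal bandit, $\E\widetilde F_i\le\frac{81}2\E F_i$ for every arm $i$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Propositions~\ref{prop:lower}--\ref{prop:slowdown}]
With $\Lambda_T=\sum_i\E F_i$, the three estimates give
\begin{equation}
        \tfrac16\Lambda_T\le L_T^{\cl}\le L_T^\star\le L_T^{\TS}\le405\Lambda_T .
        \label{eq:sandwich}
\end{equation}
Hence $L_T^{\TS}\le2430L_T^{\cl}$.
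\end{proof}

Note that \eqref{eq:sandwich} also determines the Bayes-optimal loss up to universal constants.
The quantity $\Lambda_T$ is a sum of one-armed terms and involves no optimization.

\subsection{Proof of Proposition~\ref{prop:lower}}

Run a clairvoyant policy $\pi$ on the same data as the fast rule for arm $i$.
By fixing its seed, we may assume that $\pi$ is deterministic.
Let $a_t$ be its action and $m_t$ its number of plays of $i$ through round $t$, and set
\[
        P_i=\#\{t\le T:a_t=i\ne I_t^\star\},
        \qquad
        R_i=\#\{t\le T:a_t\ne i=I_t^\star\}.
\]
Then $\sum_i\E P_i=\sum_i\E R_i=L_T^\pi$.
Each false request of the fast rule falls into one of three cases:
\[
        \text{(i) }a_t=i;\qquad
        \text{(ii) }a_t\ne i,\ m_{t-1}>n_{t-1};\qquad
        \text{(iii) }a_t\ne i,\ m_{t-1}\le n_{t-1}.
\]
The lag $(m_t-n_t)_+$ starts at zero and drops by one in case (ii).
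It can rise, by one, only when $a_t=i$ and the rule does not request.
Such a round is either a miss of the rule, or a round counted by $P_i$ that is not in case (i).
Cases (i) and (ii) therefore occur at most $P_i+M_i$ times in total.

For case (iii), let $D=\{n_{t-1}=n,\ m_{t-1}\le n,\ a_t\ne i\}$.
This event can be decided by simulating the rule and the policy with the first $n$ observations of $i$.
Hence $D\in\mathcal F_n$, and $D$ does not involve $U_t$.
By $r_t\le3p_t$ and \eqref{eq:calibration},
\[
        \Pp(D,\ U_t<r_t(n))\le3\E[\1_D\,p_t(n)]=3\Pp(D,\ I_t^\star=i).
\]
Summing over $n$ and $t$ bounds the expected count of case (iii) by $3\E R_i$.
With \eqref{eq:balance}, we obtain $\frac23\E F_i\le\E P_i+3\E R_i$.
Summing over $i$ gives $\sum_i\E F_i\le6L_T^\pi$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

\paragraph{Swapping one arm.}
A \emph{guess} for arm $i$ in round $t$ is a pair $(g_{i,t},\nu_{i,t})$ with $g_{i,t}\in\{0,1\}$ and $\nu_{i,t}$ a nonnegative integer.
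It is a function of $Z$, the contexts and independent auxiliary randomness.
We require that it be unchanged when $Z_i$ is replaced by any value with the same first $\nu_{i,t}$ observations.
We view $g_{i,t}$ as a prediction of whether $i$ is best, made after reading $\nu_{i,t}$ of its observations.

Given guesses for all arms and rounds, let
\[
        \mathcal E_t=\bigl\{g_{i,t}\ne\1_{\{I_t^\star=i\}}\text{ for some }i\bigr\}.
\]
Run Thompson sampling on the same data.
Call $t$ a \emph{catch-up round} for $i$ if
\[
        A_t=i\ne I_t^\star,\qquad g_{i,t}=0,\qquad N_i(t-1)<\nu_{i,t},
\]
and let $H_i$ count these rounds through time $T$.

\begin{lemma}\label{lem:swap}
For any law of the contexts and any guesses,
\[
        \tfrac12L_T^{\TS}\le\sum_{t=1}^T\Pp(\mathcal E_t)+\sum_i\E H_i .
\]
\end{lemma}

\begin{proof}
Fix $t$, and condition on the contexts, the auxiliary randomness and Thompson sampling's history before round $t$.
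Then $Z$ and the posterior sample $Y$ are independent draws from one product law.
Write $\best(Z)$ and $\best(Y)$ for their highest arm--score pairs in context $x_t$, and let
\[
        \mathcal O=\{A_t\ne I_t^\star,\ \best(Y)\succ\best(Z)\}.
\]
Exchanging $Z$ and $Y$ shows that $\Pp(\mathcal O)=\frac12\Pp(A_t\ne I_t^\star)$.

Consider an outcome in $\mathcal O$ with $A_t=i$.
If $g_{i,t}=1$, it lies in $\mathcal E_t\cap\mathcal O$.
Otherwise either $t$ is a catch-up round for $i$, or the outcome lies in
\[
        B_i=\mathcal O\cap\{A_t=i,\ g_{i,t}=0,\ \nu_{i,t}\le N_i(t-1)\}.
\]
Exchanging only $Z_i$ and $Y_i$ preserves the joint law.
On $B_i$ it also preserves the guess for $i$, because $Z_i$ and $Y_i$ share their first $N_i(t-1)$ observations.
Moreover, on $B_i$ the pair given by $Y_i$ is strictly higher than every other pair in $Y$ and every pair in $Z$.
After the exchange, arm $i$ is therefore best, its guess is $0$, and $\mathcal O$ fails.
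Hence
\[
        \Pp(B_i)\le\Pp\bigl((\mathcal E_t\setminus\mathcal O)\cap\{I_t^\star=i\}\bigr).
\]
Summing over $i$, we find that $\Pp(\mathcal O)$ is at most $\Pp(\mathcal E_t)$ plus the probability that $t$ is a catch-up round for some arm.
Averaging over the conditioning and summing over $t$ proves the lemma.
\end{proof}

\paragraph{Keeping up with the slow rule.}
Let $g_{i,t}$ indicate that the slow rule for $i$ requests in round $t$, and let $\nu_{i,t}=\lfloor\tilde n_{t-1}/3\rfloor$.
These are valid guesses, and \eqref{eq:balance} gives $\sum_t\Pp(\mathcal E_t)\le\frac43\sum_i\E\widetilde F_i$.

Let $K_i=\#\{t\le T:A_t\ne i=I_t^\star\}$, so that $\sum_i\E K_i=L_T^{\TS}$.
Suppose $H_i>0$.
Let $t\le T$ be the last catch-up round for $i$, and let $c$ be the number of earlier rounds in which Thompson sampling correctly played $i$.
At most $c+K_i$ rounds before $t$ are winning, so
\[
        H_i+c\le N_i(t)\le\nu_{i,t}\le\frac{\tilde n_{t-1}}3\le\frac{\widetilde F_i+c+K_i}3 .
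\]
Thus $H_i\le(\widetilde F_i+K_i)/3$, and this also holds when $H_i=0$.
Lemma~\ref{lem:swap} now yields
\[
        \tfrac12L_T^{\TS}\le\tfrac53\sum_i\E\widetilde F_i+\tfrac13L_T^{\TS},
\]
which rearranges to the claim. \qed

\subsection{Proof of Proposition~\ref{prop:slowdown}}

\paragraph{Regeneration at winning rounds.}
Fix $i$, and let the environment run beyond round $T$.
For $s\ge0$, let $s'$ be the first winning round after $s$, with $s'=\infty$ if there is none.
The \emph{excursion after $s$} is the sequence of functions
\[
        \xi_s=\bigl(p_t(\cdot)\bigr)_{s<t<s'},
\]
which may be empty or infinite.
The next lemma is the only place where we use the form of the environment.

\begin{lemma}\label{lem:renewal}
In each of the three environments, possibly after enlarging the probability space, there is a filtration $(\G_t)_{t\ge0}$ to which $p_t$ and $\1_{\{I_t^\star=i\}}$ are adapted, a $\G_0$-measurable law $Q$ on excursions, and a stopping time $\sigma\in\{0,1,\ldots,\infty\}$ such that:
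\begin{enumerate}
\item[(a)] Every winning round $t$ satisfies $t>\sigma$.
\item[(b)] On the event that $s$ is winning, $\xi_s$ has conditional law $Q$ given $\G_s$.
\item[(c)] On $\{\sigma=s\}$, we have $\E[\psi(\xi_s)\mid\G_s]\ge\int\psi\,dQ$ for every $\psi\ge0$ that vanishes on identically zero excursions.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Contextual bandits.}
Let $\G_t$ be generated by $Z,x_1,\ldots,x_t$, and take $\sigma=0$.
Given $Z$, the pairs $(\1_{\{I_t^\star=i\}},p_t)$ are IID, which gives all three claims.

\emph{Sleeping bandits.}
Condition on $Z$.
There is one potential \emph{obstacle} for each arm ranked above $i$, present when that arm is awake, and one more, present when $i$ is asleep.
A round is winning exactly when no obstacle is present.
In a losing round, $p_t$ is determined by the set of obstacles: it vanishes if $i$ is asleep, and otherwise depends only on the best awake arm, which is an obstacle.

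Each obstacle follows a two-state chain with $u=\Pp(\text{absent}\to\text{present})\le v=\Pp(\text{present}\to\text{present})$.
Generate each of its transitions from two independent coins: an \emph{arrival} coin with success probability $u$, and a \emph{survival} coin with success probability $(v-u)/(1-u)$, where $0/0=0$.
The obstacle is present at time $s+1$ if it arrives, or if it was present at time $s$ and survives.
Let $\G_s$ record $Z$, the environment through time $s$, and the survival coins up to and including the step $s\to s+1$.

If no obstacle present at time $s$ survives, then the obstacles at time $s+1$ are just the new arrivals.
Given $\G_s$, the excursion $\xi_s$ then has a law $Q$ that depends only on $Z$.
This applies at every winning round, proving (b).
Let $\sigma$ be the first $s\ge0$ at which no present obstacle survives.
Then (c) holds with equality.
If $t$ is winning, no obstacle survived from time $t-1$, which proves (a).

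\emph{Mortal bandits.}
Write $i=(j_0,b)$, and condition on $Z_i$ and on whether $i$ is ever born.
If it is not, take $\sigma=\infty$ and any $Q$.
Otherwise, say that a slot $j\ne j_0$ holds an obstacle when its occupant is ranked above $i$.
Let $u_j$ be $\delta_j$ times the probability that a draw from $\Pi_j$ is ranked above $i$.

Generate each transition of slot $j$ from an arrival coin with probability $u_j$ and an independent survival coin with probability $(1-\delta_j)/(1-u_j)$.
On arrival, the slot receives a draw from $\Pi_j$ conditioned to be an obstacle.
Without an arrival, the occupant stays if the survival coin succeeds, and is otherwise replaced by a draw conditioned not to be an obstacle.
This gives the correct transition law.
We treat the death of $i$ as one more obstacle, which arrives with probability $\delta_{j_0}$ at each step after its birth and always survives.

From time $b$ on, a round is winning exactly when there is no obstacle.
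In a losing round, $p_t$ is determined by the obstacles and their scores.
Let $\G_s$ record our conditioning, the occupants and their scores through time $s$, and the survival coins up to and including the step $s\to s+1$.
Let $\sigma$ be the first $s\ge\max(b-1,0)$ at which no present obstacle has a successful survival coin.

The argument for sleeping bandits now gives (a) and (b), and it gives (c) with equality when $\sigma\ge b$.
When $\sigma=b-1$, the only difference is that $i$ cannot die at the first step of the excursion.
Such a death makes the excursion identically zero, so on $\{\sigma=b-1\}$ we have $\int\psi\,dQ=(1-\delta_{j_0})\E[\psi(\xi_{b-1})\mid\G_{b-1}]$.
Thus (c) holds in this case too.
\end{proof}

From now on we include $U_1,\ldots,U_t$ in $\G_t$, which preserves the conclusions of the lemma.

\paragraph{Removing the slow rule's misses.}
Define an auxiliary counter by $k_0=0$ and
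\[
        k_t=
        \begin{cases}
        k_{t-1}+\1_{\{U_t<r_t(\lfloor k_{t-1}/3\rfloor)\}},&t\text{ losing},\\
        \min(k_{t-1}+1,\,3n_t),&t\text{ winning}.
        \end{cases}
\]
The definition \eqref{eq:rules} of the fast rule shows that
\begin{equation}
        m\le n_{t-1}\ \text{ and }\ U_t<r_t(m)
        \qquad\Longrightarrow\qquad
        n_t>m.
        \label{eq:ahead}
\end{equation}
By induction, \eqref{eq:ahead} gives $\tilde n_t\le3n_t$ and $k_t\le3n_t$.
In particular $k_t$ is nondecreasing.
A second induction gives $\tilde n_t\le k_t$.
Indeed, in losing rounds the two counters follow the same recursion with steps of size at most one, so they cannot cross.
In winning rounds, $\tilde n_t\le\min(\tilde n_{t-1}+1,3n_t)\le k_t$.

Let $W$ be the number of winning rounds through time $T$, and let $F'$ be the number of losing rounds through time $T$ in which $k$ increases.
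Then
\[
        \widetilde F_i+W-\widetilde M_i=\tilde n_T\le k_T\le F'+W,
\]
so \eqref{eq:balance} gives $\E\widetilde F_i\le\frac32\E F'$.

We refer to an observation count $m\ge0$ as a \emph{level}.
Call level $m$ \emph{used} if $k$ increases in some losing round $t\le T$ with $\lfloor k_{t-1}/3\rfloor=m$.
Each used level contributes at most three to $F'$.
It therefore remains to prove
\begin{equation}
        \sum_{m\ge0}\Pp(m\text{ is used})\le9\,\E F_i .
        \label{eq:used}
\end{equation}

\paragraph{Good and bad levels.}
Let $\tau_m=\inf\{t:n_t>m\}$ be the round in which the fast rule leaves level $m$.
If $m$ is used in round $t$, then $\tau_m\le t$ by \eqref{eq:ahead}.
So only levels $m<n_T$ can be used.
Exactly $F_i$ of these levels have a losing $\tau_m$.

A \emph{start} is a finite time that either equals $\sigma$ or is a winning round.
By Lemma~\ref{lem:renewal}(a), the excursions after distinct starts occupy disjoint sets of rounds.
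Call level $\ell$ \emph{anchored} if $n_s=\ell$ at some start $s$.

At most $F_i$ levels below $n_T$ are unanchored.
If $\sigma\ge T$, this holds because all requests through time $T$ are false.
Otherwise, each level below $n_\sigma$ was left by a false request at a time at most $\sigma$.
Level $n_\sigma$ is anchored, and each unanchored level above it was entered by a false request after time $\sigma$.
All these requests are distinct.

Call $m<n_T$ \emph{good} if, for every $n\le m$, at least half of the levels in $\{n,\ldots,m\}$ are anchored, and \emph{bad} otherwise.
The covering argument behind the one-sided maximal inequality shows that at most $2F_i$ levels are bad.
Namely, take the largest bad level, choose an interval ending there in which more than half of the levels are unanchored, and repeat below that interval.
The chosen intervals are disjoint and cover all the bad levels.

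Let
\[
        E_m=\{\tau_m\le T,\ \tau_m\text{ is winning},\ m\text{ is good}\}.
\]
Levels up to $m$ can be anchored only before time $\tau_m$, so $E_m\in\G_{\tau_m}$.
We have shown that at most $3F_i$ levels $m$ are used without $E_m$ occurring.
Hence \eqref{eq:used} will follow from
\begin{equation}
        \sum_{m\ge0}\Pp(E_m,\ m\text{ is used})\le6\,\E F_i .
        \label{eq:good}
\end{equation}

\paragraph{Comparing excursions.}
For $n\le m$ and $h\ge0$, run the fast recursion from level $n$ along an excursion drawn from $Q$, using fresh uniform variables.
Let $\phi_h(n,m)$ be the probability that it exceeds $m$ within the first $h$ rounds of the excursion.
This is nondecreasing in $h$.
It is also nondecreasing in $n$, since two copies driven by the same variables cannot cross.
Set
\[
        X_m=\sum_{\substack{s<T\text{ a start}\\ n_s\le m}}\phi_{T-s}(n_s,m).
\]
By Lemma~\ref{lem:renewal}(b) and (c), each summand is at most the conditional probability, given $\G_s$, that $\tau_m\le T$ and $\tau_m$ lies in the excursion after $s$.
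These events are disjoint, so $\E X_m\le\Pp(\tau_m\le T,\ \tau_m\text{ is losing})$.
Therefore
\begin{equation}
        \sum_{m\ge0}\E X_m\le\E F_i .
        \label{eq:X}
\end{equation}

On $E_m$, level $m$ can be used only in the excursion after a winning round $s$ such that
\begin{equation}
        \tau_m\le s<T,\qquad\lfloor k_s/3\rfloor\le m.
        \label{eq:late}
\end{equation}
Restart the fast recursion from level $\lfloor k_s/3\rfloor$ at such a time $s$.
By \eqref{eq:ahead}, applied to the restarted recursion, it stays at or above $\lfloor k_t/3\rfloor$ throughout the excursion, and it exceeds $m$ if level $m$ is used there.
By Lemma~\ref{lem:renewal}(b), the conditional probability of such a use given $\G_s$ is thus at most
\[
        \phi_{T-s}(\lfloor k_s/3\rfloor,m)\le\phi_{T-\tau_m}(\lfloor k_s/3\rfloor,m).
\]
At a winning round satisfying \eqref{eq:late}, we have $k_s<3(m+1)\le3n_s$, so $k_s=k_{s-1}+1$.
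The values of $k_s$ at these rounds are therefore distinct, and each level occurs at most three times.
Since $E_m\cap\{\tau_m\le s\}\in\G_s$, a union bound over $s$ gives
\begin{equation}
        \Pp(E_m,\ m\text{ is used})
        \le3\,\E\Bigl[\1_{E_m}\sum_{n=0}^m\phi_{T-\tau_m}(n,m)\Bigr].
        \label{eq:union}
\end{equation}

A nonnegative nondecreasing function on $\{0,\ldots,m\}$ is a nonnegative combination of the indicators of intervals $\{n,\ldots,m\}$.
On $E_m$, at least half of each such interval is anchored, so
\[
        \sum_{n=0}^m\phi_{T-\tau_m}(n,m)
        \le2\sum_{\substack{n\le m\\ n\text{ anchored}}}\phi_{T-\tau_m}(n,m)
        \le2X_m .
\]
The last inequality holds because distinct anchored levels up to $m$ come from distinct starts $s<\tau_m$.
Combining this with \eqref{eq:union} and \eqref{eq:X} proves \eqref{eq:good}, and hence \eqref{eq:used}.
We conclude that $\E\widetilde F_i\le\frac32\cdot3\cdot9\,\E F_i=\frac{81}2\E F_i$. \qed

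\section{Proof of Theorem~\ref{thm:exchangeable}}

With exchangeable contexts we can slow down the competitor directly.
Fix an ordinary policy $\pi$, and let $e_k$ be its mistake probability in round $k$.
Mark each round independently with probability $1/4$.
Alongside Thompson sampling, run $\pi$ on the same data $Z$, but show it only the marked rounds.
For every $t\le T$, let $a_t$ be the arm that $\pi$ would play if $x_t$ were its next context.

Condition on the marks.
If $k-1$ rounds before $t$ are marked, then their contexts followed by $x_t$ have the law of $(x_1,\ldots,x_k)$, so $a_t\ne I_t^\star$ with probability $e_k$.
Each value of $k$ lasts for at most four rounds in expectation.
Thus
\[
        \Gamma:=\sum_{t=1}^T\Pp(a_t\ne I_t^\star)\le4L_T^\pi .
\]

Let $g_{i,t}=\1_{\{a_t=i\}}$, and let $\nu_{i,t}$ count the plays of $i$ by $\pi$ in marked rounds before $t$.
These are valid guesses, with $\mathcal E_t=\{a_t\ne I_t^\star\}$.
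The lag $(\nu_{i,t}-N_i(t-1))_+$ starts at zero and drops by one in each catch-up round for $i$.
It can rise, by one, only in a marked round with $a_t=i\ne A_t$.
The mark of round $t$ is independent of $(a_t,A_t)$, so
\[
        \sum_i\E H_i\le\frac14\sum_{t=1}^T\Pp(a_t\ne A_t)\le\frac{\Gamma+L_T^{\TS}}4 .
\]
Lemma~\ref{lem:swap} gives $\frac12L_T^{\TS}\le\Gamma+\frac14(\Gamma+L_T^{\TS})$, that is, $L_T^{\TS}\le5\Gamma\le20L_T^\pi$.
Taking the infimum over $\pi$ completes the proof. \qed

\begingroup
\small
\raggedright
\endgroup

\end{document}
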